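\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\av}[1]{\left\|#1\right\|_{\mathrm{av}}}

\title{The Privacy Cost of Uncoordinated Graph-Homomorphic Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-homomorphic perturbations mask the messages of a decentralized learning algorithm while cancelling at the network centroid, and agents can generate them without coordination. We determine how much privacy this idea can deliver. Consider $M$-dimensional losses with $\delta$-Lipschitz gradients bounded by $G$, and initial suboptimality $\Delta$. The smallest privacy budget at which uncoordinated graph-homomorphic perturbations allow the centroid to reach gradient norm $\gamma$ is $\epsilon=\Theta\big(M\delta\Delta\gamma^{-2}\log(G/\gamma)\big)$, when an agent is to be protected from its neighbors. The lower bound holds for every graph, every number of agents, and every noise distribution, with arbitrary correlation over an agent's links and over time. The upper bound uses a new noise process. It reduces the privacy loss of the original Laplace construction from quadratic to linear in the number of iterations, and improves on that construction's budget of order $\gamma^{-5}$. Independent perturbations, in contrast, reach any accuracy at any budget on a sufficiently large network. The known advantage of homomorphic perturbations at equal noise power can therefore be reversed, by an unbounded factor, at equal privacy.
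\end{abstract}

\section{Introduction and Related Works}
Let $K\ge2$ agents be connected by a graph, and let agent $k$ observe a stream $x_{k,1},x_{k,2},\ldots$ of samples of a random variable $x_k$. Their common goal is to minimize, over $w\in\mathbb{R}^M$,
\begin{equation}
J(w)\triangleq\frac1K\sum_{k=1}^K\E Q(w;x_k).
\end{equation}
Vlaski and Sayed~\cite{VS} study the following perturbed diffusion recursion, which we start at $w_{k,0}=0$ and run for $i=1,\ldots,T$:
\begin{align}
\phi_{k,i}&=w_{k,i-1}-\mu g_{k,i},\qquad g_{k,i}\triangleq\nabla Q(w_{k,i-1};x_{k,i}),\label{eq:adapt}\\
\psi_{k\ell,i}&=\phi_{k,i}+q_{k\ell,i},\\
w_{k,i}&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\psi_{\ell k,i}.\label{eq:combine}
\end{align}
Here $\psi_{k\ell,i}$ is the message from $k$ to $\ell$, and $\psi_{kk,i}$ stays with agent $k$. They call the perturbations \emph{graph-homomorphic} if, almost surely,
\begin{equation}\label{eq:null}
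\sum_{k,\ell}a_{k\ell}\,q_{k\ell,i}=0\quad\text{for all }i.
\end{equation}
No noise is then added to the centroid $w_{c,i}\triangleq\frac1K\sum_kw_{k,i}$. Their central observation is that~\eqref{eq:null} needs no coordination. Each agent can draw its own vector $v_{k,i}$ and set
\begin{equation}\label{eq:construction}
q_{k\ell,i}=v_{k,i}\quad(\ell\ne k),\qquad q_{kk,i}=-\frac{1-a_{kk}}{a_{kk}}\,v_{k,i}.
\end{equation}
With independent Laplace entries of scale $b_v$, they obtain a privacy loss proportional to $\mu GT^2/b_v$, and an additional $O(b_v^2)$ in the squared gradient norm at the centroid.

Many other choices satisfy~\eqref{eq:null}. An agent could perturb each link differently, correlate its noise over time, or use heavy tails. One might also hope that the remaining error averages out over a large network. We show that the best budget over all such choices is
\begin{equation}\label{eq:main}
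\epsilon\asymp MT\log\Big(1+\frac{\mu\delta G}{\gamma}\Big),
\end{equation}
where $\gamma$ is the gradient norm guaranteed at the centroid. Neither $K$ nor the graph appears in this expression.

The lower bound (Theorem~\ref{th:lower}) applies to every uncoordinated homomorphic scheme that reaches accuracy $\gamma$, even under approximate differential privacy. The upper bound (Corollary~\ref{cor:upper}) applies to positive semidefinite weights whenever the usual error bound for noiseless diffusion is at most $\gamma^2/2$. It gives pure privacy when $\mu\delta G\ge\gamma$, which includes the optimal step-size. For smaller step-sizes it needs either an exponentially small failure probability or an extra polylogarithmic factor. Optimizing over $\mu$, $T$ and the network gives the rate in the abstract (Corollary~\ref{cor:price}).

\subsection{Related Works}
Perturbations that are balanced at each sender also appear in the earlier work of Gade and Vaidya~\cite{GV} and in the later Zip-DL algorithm~\cite{Zip}, which is analyzed under pairwise network privacy. Rizk, Vlaski and Sayed~\cite{RVS} show that for strongly convex risks,~\eqref{eq:null} reduces the coefficient of the noise power in the error bound from $O(\mu^{-1})$ to $O(1)$. These works give guarantees for particular noise distributions. Our lower bound covers the whole class, including Zip-DL on a fixed graph. It does not cover noise built from secrets shared between agents, as in Decor~\cite{Decor} and the local construction of~\cite{RVS}. Bellet et al.~\cite{MF} give a matrix-factorization analysis of decentralized algorithms with Gaussian noise, and optimize its temporal correlations numerically without imposing~\eqref{eq:null}.

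The known lower bounds for local privacy~\cite{DR} decrease with $K$, and the impossibility results of~\cite{NTC} exclude exact consensus. Both concern an output that can be computed from the messages. They do not apply to the centroid, which is an average of hidden states and, for linear losses, is completely unaffected by homomorphic noise. Two ingredients of our argument have qualitative precedents. An observer of all of an agent's links can undo self-cancelling noise in average consensus~\cite{MM}, and disagreement changes the loss that the centroid effectively descends~\cite{Zhu}. We also use the relation between monotone maps and $\ell_1$-contractions~\cite{CT}, and a volume argument in the style of~\cite{HT}.

Our construction uses the norm-based noise of~\cite{HT} and the tree mechanism of~\cite{DNPR,CSS}. It mixes a concentrated distribution with a broad one, in the spirit of the staircase mechanism~\cite{Stair}.

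\section{Diffusion with Uncoordinated Perturbations}
A \emph{scheme} consists of the matrix $A=[a_{\ell k}]$, the step-size $\mu$, the horizon $T$, and the law of the perturbations in~\eqref{eq:adapt}--\eqref{eq:combine}. As in~\cite{VS}, the perturbations are independent of the data. Their law may depend on all the numerical parameters and on $A$, but not on the loss $Q$.

\begin{definition}[\textbf{Uncoordinated homomorphic scheme}]
A scheme is uncoordinated homomorphic if~\eqref{eq:null} holds and the $K$ arrays $\{q_{k\ell,i}\}_{\ell,i}$, $k=1,\ldots,K$, are independent.
\end{definition}

\noindent Nothing is assumed about the distribution within an array, not even the existence of moments. Throughout, $A$ is symmetric and stochastic, so that~\eqref{eq:null} gives
\begin{equation}\label{eq:centroid}
w_{c,i}=w_{c,i-1}-\frac\mu K\sum_kg_{k,i}.
\end{equation}
Independence turns this network-wide identity into one identity for each agent. Let
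\[
\mathcal T_k\triangleq\{\psi_{k\ell,i},\ \psi_{\ell k,i}:\ \ell\in\mathcal N_k\setminus\{k\},\ i\le T\}
\]
denote the \emph{traffic} of agent $k$, all of which is known to its neighbors.

\begin{lemma}[\textbf{Local conservation}]\label{lem:cons}
In an uncoordinated homomorphic scheme, the vector
\begin{equation}
z_{k,i}\triangleq w_{k,i}+\mu\sum_{\tau\le i}g_{k,\tau}
\end{equation}
is almost surely equal to a fixed function of the traffic of agent $k$ up to time $i$.
\end{lemma}
\begin{proof}
Let $\bar q_{k,i}=\sum_\ell a_{k\ell}q_{k\ell,i}$. By~\eqref{eq:null}, it equals $-\sum_{\ell\ne k}\bar q_{\ell,i}$. It is therefore independent of itself, and hence constant. Subtracting $\sum_\ell a_{k\ell}\psi_{k\ell,i}=\phi_{k,i}+\bar q_{k,i}$ from~\eqref{eq:combine} gives
\[
z_{k,i}-z_{k,i-1}=w_{k,i}-\phi_{k,i}=\bar q_{k,i}+\sum_{\ell\ne k}a_{\ell k}(\psi_{\ell k,i}-\psi_{k\ell,i}).\qedhere
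\]
\end{proof}

\noindent The accumulated gradients in $z_{k,i}$ are thus masked only by the agent's own iterate. This iterate is also the point where the next gradient is evaluated, which is the source of the lower bound.

\section{Analysis}
\subsection{Modeling Conditions}
We write $c,C,C_1,C_2$ for positive universal constants, where $c$ and $C$ may change from line to line. We let $P\triangleq I-\frac1K\one\one^\T$ and $\lambda_2\triangleq\|AP\|$. The $K\times M$ matrices $W_i,V_i,Z_i,\Gamma_i$ have rows $w_{k,i},v_{k,i},z_{k,i},g_{k,i}$.

\begin{assumption}[\textbf{Network and step-size}]
The matrix $A$ is symmetric, nonnegative and stochastic, with $a_{\ell k}=0$ for $\ell\notin\mathcal N_k$. The step-size satisfies $0<\mu\le1/\delta$. Whenever~\eqref{eq:construction} is used, $a_{kk}>0$.
\end{assumption}
\begin{assumption}[\textbf{Loss}]\label{as:loss}
For every $x$, the gradient $\nabla Q(\cdot\,;x)$ is $\delta$-Lipschitz and has Euclidean norm at most $G$.
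\end{assumption}
\begin{definition}[\textbf{Accuracy}]
A scheme is $\gamma$-accurate if
\begin{equation}\label{eq:acc}
\frac1T\sum_{i=0}^{T-1}\E\|\nabla J(w_{c,i})\|^2\le\gamma^2
\end{equation}
whenever $Q$ satisfies Assumption~\ref{as:loss}, the data are independent across agents and i.i.d.\ over time, and $J(0)-\inf J\le\Delta$.
\end{definition}
\begin{definition}[\textbf{Privacy}]\label{def:priv}
A scheme is $(\epsilon,\beta)$-private for agent $k$ if
\[
\Pr(\mathcal T_k\in S)\le e^\epsilon\Pr(\mathcal T_k'\in S)+\beta
\]
for every event $S$, every $Q$ satisfying Assumption~\ref{as:loss}, and every two data arrays that differ only in the stream of agent $k$. It is $(\epsilon,\beta)$-private if this holds for all agents.
\end{definition}

\noindent Criterion~\eqref{eq:acc} is the one in~\cite[Corollary~1]{VS}. The privacy definition in~\cite{VS} lists only the outgoing messages of an agent. Ours adds the incoming ones, which the neighbors know because they sent them. Our lower bound uses this addition. For the construction of~\cite{VS}, the two definitions give the same $\epsilon$, as we verify next.

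\subsection{Privacy Analysis}\label{sec:priv}
Consider construction~\eqref{eq:construction}, where the processes $\{v_{k,i}\}_i$ are independent across agents. Agent $k$ broadcasts $z_{k,i-1}+o_{k,i}$, where
\begin{equation}\label{eq:prefix}
o_{k,i}\triangleq v_{k,i}-\mu\sum_{\tau\le i}g_{k,\tau}.
\end{equation}
Condition on the noise of the other agents. By Lemma~\ref{lem:cons} and induction, all messages exchanged up to time $i$ are functions of $o_{k,1},\ldots,o_{k,i}$, and these functions do not involve the data of agent $k$. For a given data stream, $w_{k,i}$ and $g_{k,i+1}$ are also determined by $o_{k,1},\ldots,o_{k,i}$. It therefore suffices to prove privacy of the noisy prefix sums~\eqref{eq:prefix}, for adaptively chosen summands of norm at most $G$.

\begin{lemma}[\textbf{Exact cost of Laplace noise}]\label{lem:laplace}
Let the entries of all $v_{k,i}$ be independent $\mathrm{Lap}(0,b_v)$ variables. On every graph, the least $\epsilon$ for which~\eqref{eq:construction} is $(\epsilon,0)$-private equals $\sqrt M\mu G\,T(T+1)/b_v$. The same is true if only outgoing messages are observed.
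\end{lemma}
\begin{proof}
The sum in~\eqref{eq:prefix} has $\ell_1$-sensitivity at most $2\sqrt M\mu Gi$, and composition gives the upper bound.

For the converse, let $O_i$ have rows $o_{k,i}$, and let $y_i=W_{i-1}-\mu\Gamma_i+V_i$ be the matrix of broadcasts. Since $W_i=Ay_i-V_i$, we have $y_i=Ay_{i-1}+O_i-O_{i-1}$, with $y_0=O_0=0$. The sums $Y_i=\sum_{\tau\le i}y_\tau$ hence obey $O_i=Y_i-AY_{i-1}$. Define $p_i\in[0,1]^K$ backwards by $p_{T+1}=0$, $p_i(1)=1$, and $p_i(k)=(Ap_{i+1})(k)$ for $k\ne1$. Then
\[
S\triangleq\sum_{i=1}^Tp_i^\T O_i\one=\sum_{i=1}^T(p_i-Ap_{i+1})^\T Y_i\one
\]
depends only on the broadcasts of agent $1$. Take $Q(w;x)=x^\T w$, with $x_{1,i}=\pm G\one/\sqrt M$ and all other data zero. Then $S=\sum_ip_i^\T V_i\one\mp\sqrt M\mu GT(T+1)/2$. For $0<t<1/b_v$, the two values of $\E e^{tS}$ are finite, and their ratio is $\exp(t\sqrt M\mu GT(T+1))$. Privacy bounds this ratio by $e^\epsilon$. Now let $t\uparrow1/b_v$.
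\end{proof}

\noindent For $M=1$ this is the expression in~\cite[Theorem~1]{VS}. The factor $\sqrt M$ arises because $G$ bounds the Euclidean norm. The quadratic growth thus cannot be removed by a sharper analysis. It can be removed by a different noise process, which with high probability is pinned near the origin at regular times.

\begin{theorem}[\textbf{Pinned perturbations}]\label{th:pinned}
Let $\sigma>0$ and $s\triangleq\mu G/\sigma$, suppose $sT\ge1$, and put $\Lambda\triangleq MT\log(1+s)$. For each of the following guarantees, there is a zero-mean process with $\E\|v_{k,i}\|^2\le5\sigma^2$ for all $i$, under which~\eqref{eq:construction} satisfies it:
\begin{enumerate}
\item[(a)] $(\epsilon,0)$-privacy with $\epsilon\le C\Lambda\log^{3/2}(2+1/s)$;
\item[(b)] $(\epsilon,e^{-\Lambda})$-privacy with $\epsilon\le C\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
We drop the index $k$. Suppose that a law $\Pi$ for $\{v_i\}$ makes~\eqref{eq:prefix} $(\epsilon_0,\beta_0)$-private, and that an event $\mathcal E$ has $\Pi(\mathcal E)\ge e^{-\epsilon_1}$. For $0<p\le1$, the mixture
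\begin{equation}\label{eq:mix}
\Pi'=(1-p)\,\Pi(\cdot\mid\mathcal E)+p\,\Pi
\end{equation}
satisfies $p\Pi\le\Pi'\le e^{\epsilon_1}\Pi$. For fixed data, the output is a deterministic function of the noise, so the same inequalities hold between output laws. Hence $\Pi'$ gives
\begin{equation}\label{eq:mixpriv}
\big(\epsilon_0+\epsilon_1+\log(1/p),\ e^{\epsilon_1}\beta_0\big)\text{-privacy}.
\end{equation}
Let $n=2^L$, where $L\ge0$ is the least integer with $n\ge1/s$. Since $n\le2T$, the number $B=\lceil T/n\rceil$ satisfies $nB\le2T$ and $B\le2T\min\{1,s\}$. Extend the horizon to $nB$ with zero gradients, and let
\[
\mathcal E=\{\|v_{jn}\|\le\sigma\text{ for }j=1,\ldots,B\}.
\]
This event and both laws $\Pi$ below are symmetric, so $\Pi'$ has mean zero.

\emph{(a)} Let $\mathcal L(b)$ be the law on $\mathbb R^M$ with density proportional to $e^{-M\|\zeta\|/b}$. Its second moment is $(1+1/M)b^2\le2b^2$. Its normalizing constant is $\omega_MM!(b/M)^M\le\omega_Mb^M$, where $\omega_M$ is the volume of the unit ball. A shift by $y$ changes its log-density by at most $M\|y\|/b$.

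Put $b=\sigma\max\{1,s\}$. For each dyadic interval $\mathcal I\subseteq[1,nB]$ of length at most $n$, draw an independent $\zeta_{\mathcal I}$. Its law is $\mathcal L(b)$ if $|\mathcal I|=n$, and $\mathcal L(\sigma/\sqrt L)$ otherwise. Partition $[1,i]$ into $\lfloor i/n\rfloor$ dyadic intervals of length $n$ and at most $L$ shorter ones, and let $v_i$ be the sum of their $\zeta_{\mathcal I}$. This defines $\Pi$.

The value $o_i$ is computed from releases $\zeta_{\mathcal I}-\mu\sum_{\tau\in\mathcal I}g_\tau$ for intervals ending by time $i$. Each release has sensitivity at most $2\mu G|\mathcal I|$. Adaptive composition, in the order of the right endpoints, gives
\[
\epsilon_0\le4MT\big(\min\{1,s\}+sL^{3/2}\big),\qquad\beta_0=0.
\]
From any point of the ball of radius $\sigma$, an $\mathcal L(b)$ step lands in that ball with probability at least $(\sigma/b)^Me^{-2M}$. We may therefore take $\epsilon_1=MB(2+\log\max\{1,s\})\le C\Lambda$.

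The short intervals are independent of $\mathcal E$. The second moment of $v_i$ is thus at most $3\sigma^2$ under $\Pi(\cdot\mid\mathcal E)$, and at most $2Bb^2+2\sigma^2$ under $\Pi$. Choosing $p=\sigma^2/(Bb^2)$ gives second moment at most $5\sigma^2$, and $\log(1/p)\le2\epsilon_1$. The claim follows from~\eqref{eq:mixpriv}.

\emph{(b)} By (a), we may assume $s<1$. Let $\Pi$ be the random walk with increments $\mathcal N(0,\frac{\sigma^2}{nM}I)$. We use three facts about zero-concentrated differential privacy (zCDP) from~\cite{BS}. A Gaussian mechanism with sensitivity $D$ and variance $\varsigma^2$ per coordinate is $\frac{D^2}{2\varsigma^2}$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\beta_0)},\beta_0)$-privacy.

Applied to the increments of~\eqref{eq:prefix}, these facts give $\rho=2MTs^2n\le4MTs$. Hence $\epsilon_0\le15MTs$ for $\beta_0=e^{-7MTs}$. Since $\omega_M\ge(2/\sqrt M)^M$, the walk returns to the ball after $n$ steps with probability at least $(2/\pi)^{M/2}e^{-2M}\ge e^{-3M}$. We may thus take $\epsilon_1=3MB\le6MTs$.

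Given $\mathcal E$, the vector $v_i$ is a convex combination of two points of the ball, plus an independent Gaussian bridge of second moment at most $\sigma^2$. Under $\Pi$, its second moment is at most $B\sigma^2$. Take $p=1/B$ in~\eqref{eq:mixpriv}, and note that $e^{\epsilon_1}\beta_0\le e^{-MTs}\le e^{-\Lambda}$.
\end{proof}

\noindent At noise power of order $\sigma^2$, Lemma~\ref{lem:laplace} gives $\epsilon\asymp MT^2s$. Pinned perturbations replace $T^2s$ by $T\log(1+s)$, up to the logarithmic factor in (a).

\subsection{Performance Analysis}
The process~\eqref{eq:mix} is dependent over time. We check that the descent relation of~\cite{VS} tolerates such dependence. Define the usual error bound for noiseless diffusion,
\[
\mathcal R\triangleq\frac{2\Delta}{\mu T}+\frac{\mu\delta G^2}{K}+2\Big(\frac{\mu\delta G\lambda_2}{1-\lambda_2}\Big)^2.
\]

\begin{lemma}[\textbf{Descent under dependent noise}]\label{lem:descent}
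Let $A$ be positive semidefinite with $\lambda_2<1$. Use~\eqref{eq:construction} with zero-mean processes that are independent across agents and satisfy $\E\|v_{k,i}\|^2\le5\sigma^2$. Then the left side of~\eqref{eq:acc} is at most $\mathcal R+10\delta^2\sigma^2$.
\end{lemma}
\begin{proof}
Unrolling $W_i=A(W_{i-1}-\mu\Gamma_i)-(I-A)V_i$ gives
\[
PW_i=-\mu\sum_{j=0}^{i-1}A^{j+1}P\,\Gamma_{i-j}-\sum_{j=0}^{i-1}A^j(I-A)V_{i-j}.
\]
The first term has Frobenius norm at most $\sqrt K\mu G\lambda_2/(1-\lambda_2)$. For a unit eigenvector $e$ of $A$ with eigenvalue $\lambda\in[0,1]$, independence across agents gives $\E\|e^\T V_i\|^2\le5\sigma^2$. The weights $\lambda^j(1-\lambda)$ are nonnegative and sum to at most one. By convexity, the second term has mean square at most $5K\sigma^2$. Therefore
\begin{equation}\label{eq:disagree}
\frac1K\E\|PW_i\|_F^2\le2\Big(\frac{\mu G\lambda_2}{1-\lambda_2}\Big)^2+10\sigma^2.
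\end{equation}
Condition on all the perturbations and on the data before time $i$. The average gradient in~\eqref{eq:centroid} then has variance at most $G^2/K$. Its mean is within $\delta\|PW_{i-1}\|_F/\sqrt K$ of $\nabla J(w_{c,i-1})$. Smoothness and $\mu\delta\le1$ yield
\[
\E J(w_{c,i})\le\E J(w_{c,i-1})-\frac\mu2\E\|\nabla J(w_{c,i-1})\|^2+\frac{\mu\delta^2}{2K}\E\|PW_{i-1}\|_F^2+\frac{\mu^2\delta G^2}{2K}.
\]
Substitute~\eqref{eq:disagree} and sum over $i$.
\end{proof}

\begin{corollary}[\textbf{Sufficient budget}]\label{cor:upper}
Let $A$ be as in Lemma~\ref{lem:descent}. Suppose $\gamma\le\min\{G,\sqrt{\delta\Delta}\}$ and $\mathcal R\le\gamma^2/2$, and put $\kappa\triangleq\mu\delta G/\gamma$. Then there is a $\gamma$-accurate uncoordinated homomorphic scheme that is $(\epsilon,\beta)$-private with
\[
\epsilon\le CMT\log(1+\kappa),\qquad\beta=(1+\kappa)^{-MT}.
\]
One can take $\beta=0$ at the price of a factor $C\log^{3/2}(2+1/\kappa)$ in $\epsilon$.
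\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:pinned} and Lemma~\ref{lem:descent} with $\sigma=\gamma/(5\delta)$. Then $s=5\kappa$, and $sT\ge1$ because $\mu T\ge4\Delta/\gamma^2$.
\end{proof}

\subsection{Lower Bound}
Throughout this subsection, fix any $\gamma$-accurate uncoordinated homomorphic scheme with
\begin{equation}\label{eq:small}
\gamma\le c_0\min\{G,\sqrt{\delta\Delta}\},
\end{equation}
where $c_0$ is a sufficiently small universal constant. We first show that accuracy of the centroid forces the individual iterates to be accurate. We then show that they remain predictable under time-varying data, for which no accuracy was promised. Lemma~\ref{lem:cons} will then expose the data. All the losses that we use are convex.

\begin{lemma}[\textbf{Horizon}]\label{lem:horizon}
We have $\mu T\ge\Delta/(2\gamma^2)$.
\end{lemma}
\begin{proof}
Let $Q$ depend only on the first coordinate of $w$. Let its derivative equal $-2\gamma$ up to the point $\Delta/(4\gamma)$, then rise with slope $\delta$ to zero, and remain zero. The initial suboptimality is $\Delta/2+2\gamma^2/\delta\le\Delta$. By~\eqref{eq:centroid}, the centroid moves at most $2\mu\gamma$ per step. Hence $\|\nabla J(w_{c,i})\|=2\gamma$ for all $0\le i\le\Delta/(8\mu\gamma^2)$. By~\eqref{eq:acc}, at most $T/4$ of the indices $i<T$ can have this property.
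\end{proof}

From now on, we measure gradients in units of $G/(2\sqrt M)$ and iterates in units of $G/(\delta\sqrt M)$. Put
\[
\alpha\triangleq\mu\delta/2\le1/2,\qquad\eta\triangleq\gamma/G,\qquad T_0\triangleq\lceil T/2\rceil.
\]
The step-size in these units is $\alpha$. Lemma~\ref{lem:horizon} and~\eqref{eq:small} give $\alpha T\ge8$. Define
\[
f(t)\triangleq\max\{-1,\min\{t,1\}\},\qquad f^+(t)\triangleq f(t)+\tfrac12|f(t)|,
\]
both acting entrywise. For $x\in[-\frac12,\frac12]^M$, the losses with gradients $f(w)+x$ and $f^+(w)+x$ satisfy Assumption~\ref{as:loss}. Under the first loss, the recursion is
\begin{equation}\label{eq:rec}
W_i=A\big(W_{i-1}-\alpha f(W_{i-1})-\alpha X_i\big)+N_i,
\end{equation}
where $X_i$ holds the data and $N_i$ has rows $\sum_\ell a_{\ell k}q_{\ell k,i}$. The law of $\{N_i\}$ is the same for all losses and data, so we run all trajectories with the same realization.

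We write $\av{Y}$ for the average absolute value of the entries of an array $Y$. Note that $\av{AY}\le\av Y$.

\begin{lemma}[\textbf{The centroid inherits local errors}]\label{lem:inherit}
If $X_i=X$ is constant, with entries in $[-\frac12,\frac12]$ and zero column sums, then
\[
\frac1{T_0}\sum_{i<T_0}\E\av{f(W_i)}\le120\,\eta.
\]
\end{lemma}
\begin{proof}
Let $W_i^+$ follow~\eqref{eq:rec} with $f^+$ in place of $f$. The map $t\mapsto t-\alpha f^+(t)$ is nondecreasing, $f^+\ge f$, and $A$ is nonnegative. By induction, $W_i^+\le W_i$ entrywise.

Fix a column. Let $D_i\ge0$ be the mean of $W_i-W_i^+$ in that column, and let $y_i\in[0,1]$ be the mean of $|f(W_i)|$. We have
\[
f(W_i)-f^+(W_i^+)=f^+(W_i)-f^+(W_i^+)-\tfrac12|f(W_i)|\le2(W_i-W_i^+)-\tfrac12|f(W_i)|,
\]
and so $D_{i+1}\ge(1-2\alpha)D_i+\alpha y_i/2$. The same inequality holds for $\widetilde D_i=\min\{D_i,1\}$, because its right side is then at most one. Summing gives
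\begin{equation}\label{eq:sumD}
\frac\alpha2\sum_{i<t}y_i\le\widetilde D_t+2\alpha\sum_{i<t}\widetilde D_i.
\end{equation}
The two aggregate losses have gradients $f$ and $f^+$, and both are minimized at $0$. Thus~\eqref{eq:acc} applies to both. By Cauchy--Schwarz, the averages over $i<T$ of $\E\av{f(w_{c,i})}$ and $\E\av{f^+(w^+_{c,i})}$ are at most $2\eta$.

In each column, $\widetilde D_i$ is at most the corresponding entry of $|f(w_{c,i})|+2|f^+(w^+_{c,i})|$. Hence the average $d_i$ of $\E\widetilde D_i$ over the columns satisfies $\sum_{i<T}d_i\le6\eta T$. Some $t\in[T_0,T-1]$ therefore has $d_t\le18\eta$. With this $t$, inequality~\eqref{eq:sumD} gives
\[
\sum_{i<T_0}\E\av{f(W_i)}\le36\eta/\alpha+24\eta T\le60\eta T.\qedhere
\]
\end{proof}

\noindent This is why a large network does not help. The kink of $f^+$ turns local errors of either sign into a drift of one sign, which survives averaging.

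\begin{lemma}[\textbf{Linear response}]\label{lem:linear}
For any sequence $X_i$ with entries in $[-\frac12,\frac12]$, define $U_0=0$ and $U_i=A\big((1-\alpha)U_{i-1}-\alpha X_i\big)$. Then $U_i$ has entries in $[-\frac12,\frac12]$, and
\[
\frac1{T_0}\sum_{i<T_0}\E\av{f(W_i)-U_i}\le360\,\eta.
\]
\end{lemma}
\begin{proof}
The first claim follows by induction. For $|u|\le\frac12$, we have
\[
|f(t+u)-f(t)-u|\le|f(t)|,
\]
since the left side vanishes when $|t|\le\frac12$ and never exceeds $\frac12$. Let $W_i^0$ be the trajectory with zero data. Put $Y_i=W_i^0+U_i$ and $R_i=f(Y_i)-f(W_i^0)-U_i$, so that $|R_i|\le|f(W_i^0)|$. Subtracting the recursions gives
\[
W_{i+1}-Y_{i+1}=A\big(W_i-Y_i-\alpha[f(W_i)-f(Y_i)]-\alpha R_i\big).
\]
Each entry of $f(W_i)-f(Y_i)$ lies between zero and the corresponding entry of $W_i-Y_i$. Therefore
\[
\av{W_{i+1}-Y_{i+1}}\le\av{W_i-Y_i}-\alpha\av{f(W_i)-f(Y_i)}+\alpha\av{f(W_i^0)}.
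\]
Telescoping shows that $\sum_{i<T_0}\av{f(W_i)-f(Y_i)}\le\sum_{i<T_0}\av{f(W_i^0)}$. In addition, $|f(Y_i)-U_i|\le2|f(W_i^0)|$. Now apply Lemma~\ref{lem:inherit} with $X=0$.
\end{proof}

We made no assumption on how fast $A$ mixes, because accuracy supplies what we need. Let $(\lambda,e)$ range over the eigenvalues and eigenvectors in an orthonormal eigenbasis of $A$ on $\one^\perp$. Define
\[
\nu_\lambda\triangleq(1-\alpha)\lambda,\qquad H_\lambda\triangleq\frac{\alpha\lambda}{1-\nu_\lambda},\qquad h_k^2\triangleq\sum_{(\lambda,e)}e(k)^2H_\lambda^2.
\]
A \emph{block stream} with block length $2n$ has $X_i=\Theta_j$ for $2nj<i\le2n(j+1)$. All entries of $\Theta_0,\Theta_1,\ldots$ are independent and uniform on $[-\frac12,\frac12]$.

\begin{lemma}[\textbf{Accuracy forces mixing}]\label{lem:mixing}
We have $\frac1K\sum_kh_k\le C\eta$. Consequently, $\E\av{PU_i}\le C\eta$ for every block stream and every $i$.
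\end{lemma}
\begin{proof}
Take constant data $X=PS/4$, where $S$ is a matrix of independent random signs. Lemmas~\ref{lem:inherit} and~\ref{lem:linear} apply for each $S$, and give $\frac1{T_0}\sum_{i<T_0}\av{U_i}\le480\eta$. On the other hand,
\[
U_i=-\frac14\sum_{(\lambda,e)}H_\lambda(1-\nu_\lambda^i)\,ee^\T S.
\]
At least half of the indices $i<T_0$ satisfy $i\ge1/\alpha$, and for these $|\nu_\lambda|^i\le\frac12$. A weighted sum $\xi$ of independent signs satisfies Khintchine's inequality $\E|\xi|\ge(\E\xi^2/3)^{1/2}$. For these indices, each entry in row $k$ of $U_i$ thus has expected absolute value at least $h_k/14$. This proves the first claim.

For a block stream, suppose $i$ is the $r$-th step of its block. Along $e$, that block enters $U_i$ with coefficient $-H_\lambda(1-\nu_\lambda^r)$. The earlier blocks enter with coefficients $-H_\lambda\nu_\lambda^{r+2nm}(1-\nu_\lambda^{2n})$, for $m=0,1,\ldots$ Since $\nu_\lambda^{2n}\in[0,1)$, the absolute values of all these coefficients sum to at most $3|H_\lambda|$. Each entry in row $k$ of $PU_i$ therefore has second moment at most $9h_k^2/12$, and expected absolute value at most $h_k$.
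\end{proof}

\begin{theorem}[\textbf{Necessary budget}]\label{th:lower}
Consider any $\gamma$-accurate uncoordinated homomorphic scheme, with $\gamma$ as in~\eqref{eq:small}. For at least half of the agents, $(\epsilon,\beta)$-privacy with $\beta\le\frac12$ requires
\[
\epsilon\ge c\,MT\log\Big(1+\frac{\mu\delta G}{\gamma}\Big).
\]
\end{theorem}
\begin{proof}
Run~\eqref{eq:rec} on a block stream, with an integer $n\le1/\alpha$ to be chosen below. Let $B=\lfloor T_0/(2n)\rfloor$, so that $B\ge T/(8n)$.

\emph{Step 1: the traffic reveals the data up to a small error.}
Put $\bar U_i=(I-P)U_i$ and $\Xi_i=f(W_i)-\bar U_i$. By Lemmas~\ref{lem:linear} and~\ref{lem:mixing},
\begin{equation}\label{eq:xi}
\frac1{T_0}\sum_{i<T_0}\E\av{\Xi_i}\le C\eta.
\end{equation}
Since $\bar U_i-\bar U_{i-1}=-\alpha\bar U_{i-1}-\alpha(I-P)X_i$, the matrix of Lemma~\ref{lem:cons} is
\[
Z_i=W_i-\bar U_i+\alpha\sum_{\tau=1}^{i}(\Xi_{\tau-1}+PX_\tau).
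\]
For a block $0\le j<B$ and an offset $0\le t_0<n$, let $t=2nj+t_0$. Then
\begin{equation}\label{eq:decode}
F_j\triangleq\frac{Z_{t+n}-Z_t}{\alpha n}-P\Theta_j=\frac{(W_{t+n}-\bar U_{t+n})-(W_t-\bar U_t)}{\alpha n}+\frac1n\sum_{\tau=t}^{t+n-1}\Xi_\tau.
\end{equation}
In an entry where $|\Xi_i|<\frac12$, we have $|f(W_i)|<1$, and hence $W_i-\bar U_i=\Xi_i$. In any other entry, $2|\Xi_i|/(\alpha n)\ge1$. In both cases, entrywise,
\[
|f(F_j)|\le\frac{2(|\Xi_t|+|\Xi_{t+n}|)}{\alpha n}+\frac1n\sum_{\tau=t}^{t+n-1}|\Xi_\tau|.
\]
Average this over $j$ and $t_0$. Only indices $\tau<T_0$ occur, and each $|\Xi_\tau|$ has total weight at most $\frac{3}{\alpha n}\cdot\frac1{nB}$. By~\eqref{eq:xi}, some fixed offset satisfies
\[
\frac1B\sum_{j<B}\E\av{f(F_j)}\le\frac{C_1\eta}{\alpha n}.
\]

\emph{Step 2: an estimator for one agent.}
For at least half of the agents $k$, the same average restricted to row $k$ is at most $2C_1\eta/(\alpha n)$. Take such an agent. Fix the data of all other agents at a value for which this bound holds conditionally.

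Let $D=MB$, and let $\theta\in[-\frac12,\frac12]^D$ collect row $k$ of $\Theta_0,\ldots,\Theta_{B-1}$. It is uniformly distributed. Row $k$ of $P\Theta_j$ equals $1-1/K$ times row $k$ of $\Theta_j$, plus a fixed vector. Row $k$ of $Z_i$ is a function of $\mathcal T_k$, by Lemma~\ref{lem:cons}. Solving~\eqref{eq:decode} as though $F_j=0$ therefore gives an estimator $\hat\theta(\mathcal T_k)$, whose error in block $j$ is $K/(K-1)\le2$ times row $k$ of $F_j$. By Markov's inequality,
\begin{equation}\label{eq:success}
\Pr\Big(\av{f(\hat\theta-\theta)}\le r\Big)\ge\frac34,\qquad r\triangleq\frac{C_2\eta}{\alpha n},\quad C_2\triangleq16C_1.
\end{equation}

\emph{Step 3: a volume bound.}
For any fixed $y\in\mathbb R^D$, the exponential Markov inequality gives
\[
\Pr\big(\av{f(y-\theta)}\le r\big)\le e^D\prod_{m=1}^D\E e^{-|f(y_m-\theta_m)|/r}\le\big(e(2r+e^{-1/r})\big)^D\le(9r)^D.
\]
Apply Definition~\ref{def:priv} to each stream of agent $k$ and the zero stream, and average over the former. Under the zero stream, the estimator is independent of $\theta$. Hence~\eqref{eq:success} implies $\frac34\le e^\epsilon(9r)^D+\frac12$, that is,
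\[
\epsilon\ge D\log\frac1{9r}-\log4.
\]
Choose $n=\lceil200C_2\eta/\alpha\rceil$. Then $\alpha n\le200C_2\eta+\frac12\le1$ for small $c_0$, as required. Also $\log\frac1{9r}\ge3>2\log4$, so
\[
\epsilon\ge\frac{MT}{16n}\log\frac1{9r}.
\]
Recall that $\kappa=\mu\delta G/\gamma=2\alpha/\eta$. If $n=1$, then $\frac1{9r}=\frac{\kappa}{18C_2}\ge22$, and its logarithm is at least $c\log(1+\kappa)$. If $n\ge2$, then $n\le800C_2/\kappa$, and $\epsilon\ge cMT\kappa\ge cMT\log(1+\kappa)$.
\end{proof}

\noindent The obstruction remains if privacy is required only between constant data streams. In that case, take all $\Theta_j$ equal, which Lemma~\ref{lem:mixing} covers as a single long block. Decode from one window of length $n=\lfloor1/\alpha\rfloor$, selected by the same averaging. Step~3 with $D=M$ then gives $\epsilon\ge cM\log(G/\gamma)$, again for every $K$.

\begin{corollary}[\textbf{Optimal budget}]\label{cor:price}
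Assume~\eqref{eq:small} and $\beta\le\frac12$, and consider $\gamma$-accurate, $(\epsilon,\beta)$-private, uncoordinated homomorphic schemes.
\begin{enumerate}
\item[(a)] The infimum of $\epsilon$ over all such schemes is
\begin{equation}\label{eq:price}
\Theta\Big(M\,\frac{\delta\Delta}{\gamma^2}\,\log\frac G\gamma\Big).
\end{equation}
This order is attained with $\beta=0$ on every complete graph with $K\ge4G^2/\gamma^2$.
\item[(b)] If $|\mathcal N_k|\le d\le K/2$ for all $k$, then $\epsilon\ge cM\delta\Delta G/(\sqrt d\,\gamma^3)$. Every connected graph admits a scheme with $\epsilon\le CM\delta\Delta G/\gamma^3$ and $\beta\le\exp(-cM\delta\Delta G/\gamma^3)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By concavity, $\log(1+\mu\delta G/\gamma)\ge\mu\delta\log(1+G/\gamma)$. The lower bound follows from Theorem~\ref{th:lower} and Lemma~\ref{lem:horizon}. For the upper bound, apply Corollary~\ref{cor:upper} with $A=\frac1K\one\one^\T$, $\mu=1/\delta$ and $T=\lceil8\delta\Delta/\gamma^2\rceil$.

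(b) Since $|H_\lambda|\ge\alpha|\lambda|/2$, we have $h_k^2\ge\frac{\alpha^2}4\big(\sum_\ell a_{k\ell}^2-\frac1K\big)\ge\frac{\alpha^2}{8d}$. Lemma~\ref{lem:mixing} then gives $\kappa\le C\sqrt d$, so that $\log(1+\kappa)\ge c\kappa/\sqrt d$. Apply Theorem~\ref{th:lower} and Lemma~\ref{lem:horizon} again.

For the upper bound, let $A$ be the identity minus $1/K$ times the graph Laplacian. This matrix is positive semidefinite, with $\lambda_2<1$. Take $T=\lceil8\Delta/(\mu\gamma^2)\rceil$, with $\mu$ so small that $\kappa\le1$ and $\mathcal R\le\gamma^2/2$, and apply Corollary~\ref{cor:upper}.
\end{proof}

\noindent Expression~\eqref{eq:price} is, up to constants, the number of bits needed to write down $\delta\Delta/\gamma^2$ gradients to precision $\gamma$. The budget must therefore be as large as a description of the agent's entire run. For $\Delta=G^2/\delta$, the best squared gradient norm is of order $G^2\frac M\epsilon\log\frac\epsilon M$ when $\epsilon\ge CM$, and of order $G^2$ for smaller budgets.

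\section{Comparison at Equal Privacy}
We compare three schemes on the complete graph, with $A=\frac1K\one\one^\T$, $\mu=1/\delta$ and $T=\lceil8\delta\Delta/\gamma^2\rceil$.

For the Laplace construction of~\cite{VS}, Lemma~\ref{lem:descent} calls for $b_v$ of order $\gamma/(\delta\sqrt M)$. Lemma~\ref{lem:laplace} then gives the budget. For pinned perturbations, the budget is given by Corollary~\ref{cor:price}.

The third scheme uses conventional independent perturbations, as in~\cite{HMV}, which violate~\eqref{eq:null}. Let $q_{k\ell,i}=\zeta_{k,i}$ for all $\ell$, including $\ell=k$. The $\zeta_{k,i}$ are independent with law $\mathcal L(b)$, where $b=2MT\mu G/\epsilon$. All agents hold the same iterate, which is a function of the messages, so composition gives $(\epsilon,0)$-privacy. In the descent relation of Lemma~\ref{lem:descent}, the disagreement vanishes and the noise adds at most $\delta b^2/K$ per step. Hence
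\[
\frac1T\sum_{i<T}\E\|\nabla J(w_{c,i})\|^2\le\frac{\gamma^2}4+\frac{G^2}K+\frac{8M^2T^2G^2}{K\epsilon^2},
\]
which is below $\gamma^2$ for large $K$.

\begin{center}
\begin{tabular}{ll}
\hline
Perturbations & Budget for accuracy $\gamma$ as $K\to\infty$\\
\hline
Homomorphic Laplace~\cite{VS}, tuned as above & $\Theta(M\delta^2\Delta^2G\,\gamma^{-5})$\\
Best uncoordinated homomorphic & $\Theta(M\delta\Delta\,\gamma^{-2}\log(G/\gamma))$\\
Independent & tends to $0$\\
\hline
\end{tabular}
\end{center}

\noindent This agrees with the comparisons in~\cite{VS,RVS}, which hold the noise power fixed. Equal power does not give equal privacy. An independent perturbation has to mask one gradient, whereas a homomorphic one has to mask the sum~\eqref{eq:prefix} of all past gradients.

\section{Conclusion}
We have determined, up to universal constants, the smallest privacy budget at which uncoordinated graph-homomorphic perturbations reach a given accuracy at the centroid. Pinned perturbations attain it and improve polynomially on Laplace noise. No choice of distribution, topology or network size does better.

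The lower bound concerns recursion~\eqref{eq:adapt}--\eqref{eq:combine} with data-independent noise, observed in both directions on an agent's links. Within this setting, a scheme that is to reach arbitrary accuracy at a fixed budget must either coordinate its noise across agents or let some of it reach the centroid. For pure privacy at step-sizes with $\mu\delta G\ll\gamma$, a factor $\log^{3/2}(\gamma/(\mu\delta G))$ between our bounds remains open.

\end{document}
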